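# A Long Interval Is the Least Likely Gap in a Random Matrix Spectrum

Claude

*Autonomous unpublished manuscript*

*We compare Borel sets that contain $s$ eigenvalues on average in the bulk spectrum of a random matrix with arbitrary Dyson index $\beta>0$ (the $\mathrm{Sine}_\beta$ process). We prove that when $s\min(1,\beta)$ exceeds an absolute constant, an interval is strictly less likely to be empty than any other such set. For a fluctuation to any fixed density, we prove that no set is less favorable than an interval to leading order as $s\to\infty$.*

The eigenvalues of a large random matrix behave as a gas of charges with logarithmic repulsion at temperature $1/\beta$ [1]. In the bulk of the spectrum they converge to a stationary point process, $\mathrm{Sine}_\beta$ [2,3], which we normalize to unit density. The values $\beta=1,2,4$ describe the orthogonal, unitary and symplectic ensembles, but the process exists for every $\beta>0$.

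A basic measure of the rigidity of this spectrum is the probability $E_\beta(n,s)$ that an interval of length $s=2t$ holds exactly $n$ eigenvalues. Dyson [1] predicted that

$$\ln E_\beta(0,s)=-\frac{\pi^2\beta}{16}s^2+O(s).\tag{1}$$

Valkó and Virág [4] proved this together with the next terms, and the constant term is the subject of recent work [5].

Fogler and Shklovskii [6] treated arbitrary $n$ through an analogy with a split gate; see also Ref. [7]. With lengths measured in units of $t$, their optimal density and the electrostatic energy are

$$\rho_b(x)=\mathrm{Re}\sqrt{\frac{b^2-x^2}{1-x^2}},\qquad V_1[f]=-\frac12\iint f(x)f(y)\ln|x-y|\,dx\,dy.\tag{2}$$

Given $\kappa\ge0$, choose $b\geq0$ so that $\int_{-1}^1\rho_b=2\kappa$, and put $v(\kappa)=V_1[\rho_b-1]$. In particular $v(0)=\pi^2/4$. They found that $n\approx\kappa s$ has probability about $\exp[-\beta t^2v(\kappa)]$. Holcomb and Valkó [8] proved the corresponding large deviation principle.

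These results fix the shape of the spectral window. For $\beta=2$, gaps made of several intervals in fixed proportions are also understood [9]. The electrostatic picture raises a different question: which window of a given size resists a fluctuation most strongly? The closest result we know is due to Abreu and Speckbacher [10]. They proved that an interval maximizes the largest eigenvalue of the sine kernel restricted to a set of given measure. This concerns one factor of the gap probability at $\beta=2$.

In this paper we answer the question for large gaps and every $\beta$. For a Borel set $A$ of measure $s$, let $n_A$ be the number of eigenvalues in $A$, and let $E_\beta(0,A)$ be the probability that $n_A=0$. We measure the deviation of $A$ from an interval by

$$a(A)=\inf\{|J\setminus A|:\ J\text{ an interval of length }s\}.$$

**Theorem 1.** *There are absolute constants $s_0,c>0$ with the following property. If $\beta>0$ and $s\min(1,\beta)\ge s_0$, then every Borel set $A$ of measure $s$ satisfies*

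$$E_\beta(0,A)\ \ge\ E_\beta(0,s)\,\exp\big[c\beta\,a(A)^2\big].\tag{3}$$

*In particular, up to null sets, intervals are the only minimizers of $E_\beta(0,A)$.*

**Theorem 2.** *Fix $\beta>0$, $\kappa\ge0$ and $\epsilon>0$. Then*

$$\liminf_{s\to\infty}\ \inf_{|A|=s}\ \frac1{t^2}\ln \mathrm{Prob}\big(|n_A-\kappa s|<\epsilon s\big)\ \ge\ -\beta v(\kappa).\tag{4}$$

By Ref. [8], intervals attain (4) as $\epsilon\to0$. The Fogler–Shklovskii energy is therefore the largest cost of the fluctuation among all windows of the same size. We also have an exact result without a restriction on $s$.

**Theorem 3.** *If $A$ is a union of two intervals of total length $s$, then $E_\beta(0,A)\ge E_\beta(0,s)$ for all $\beta,s>0$.*

Inequality (3) has no error term. It applies to sets that differ from an interval by much less than a level spacing, where an expansion such as (1) cannot decide the comparison. The idea is to deform the gas conditioned on an interval gap. The resulting lower bound is concave in the deformation. A gain established for a macroscopic deformation therefore persists, in proportion, for an arbitrarily small one.

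Several ingredients are familiar: changes of variables and loop equations for log-gases [11], convexity under displacement [12], and the separate treatment of sets near to and far from the optimizer [13]. Theorem 2 uses Boole's measure-preserving maps and Littlewood's subordination argument.

Let us now turn to the proofs. From here on lengths are measured in units of $t\ge2$. The density is then $t$, the set $A$ has measure $2$, and the reference interval is $I=(-1,1)$. The exponent in (3) becomes $c\beta t^2a(A)^2$.

The probability that $n_A\ne n_{A'}$ is at most $t|A\triangle A'|$, and $a(A)$ is continuous under such changes. It therefore suffices to treat *elementary* sets, meaning finite unions of bounded intervals. Finite sets of points will be ignored. The letters $C,c$ denote positive constants, absolute unless a subscript shows otherwise. The total variation of a function $g$ is written $\|g\|_{BV}$.

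We work with the circular ensemble $P$ of $N$ points on a circle of length $\Lambda=N/t$, identified with $[-\Lambda/2,\Lambda/2)$. Its density is proportional to

$$\prod_{j<k}\big|\sin[\pi(x_j-x_k)/\Lambda]\big|^\beta .$$

As $N\to\infty$, its counts in elementary sets converge in law to those of $\mathrm{Sine}_\beta$ [3]. Let $P^I$ be $P$ conditioned on $n_I=0$. For either law, $\mu$ denotes the mean counting measure, and $\mu_x$ the mean counting measure of the other points given a point at $x$. Under $P$ we have $\mu(dx)=t\,dx$, and under $P^I$ the measure $\mu$ is even.

Unless stated otherwise, limits and the symbol $o(1)$ refer to arbitrary sequences along which

$$t\min(1,\beta)\to\infty,\qquad \Lambda\to\infty.\tag{5}$$

The first lemma says that fixing one charge changes the mean number of the others by a bounded amount, uniformly in $\beta$. Related interlacing properties appear in Ref. [14].

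**Lemma 1.** *Under $P$ or $P^I$, for every allowed position $x$ and every interval $J$,*

$$|\mu_x(J)-\mu(J)|\le2.\tag{6}$$

*Under $P^I$ we also have*

$$t(y-1)\le\mu[1,y]\le t(y+1),\qquad 1\le y\le\Lambda-1.\tag{7}$$

*Proof.* For any weight $w\ge0$, the density $\prod_{j<k}(\eta_k-\eta_j)_+^\beta\prod_j w(\eta_j)$ is log-supermodular. Indeed, each pair factor is a log-concave function of a difference. By the FKG inequality [15], two coordinatewise decreasing functions are positively correlated under such a density.

Send $x$ to infinity by $\eta=-\cot[\pi(y-x)/\Lambda]$. Our ensemble takes the above form, with $w=(1+\eta^2)^{-1-\beta(N-1)/2}$ on the allowed set. Given a point at $x$, the other points form the ensemble of $N-1$ points with the *same* weight.

Let $\nu$ count the points in a half-line $(-\infty,\eta_0]$. This is a decreasing function. In the $N$-point ensemble, fixing $\eta_N$ multiplies the $(N-1)$-point density of the others by a decreasing function. Fixing $\eta_1$ multiplies it by an increasing function. Hence

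$$\langle\nu\rangle_{N-1}\le\langle\nu\rangle_N\le\langle\nu\rangle_{N-1}+1.$$

Thus $\mu-\mu_x$ gives mass between $0$ and $1$ to every arc starting at $x$. Its total mass is $1$, and (6) follows.

Next send the point $1$ to infinity under $P$. Both $n_{[1,y]}$ and the indicator of $n_I=0$ become decreasing functions. This gives the lower bound in (7). The upper bound follows from the mirror image of the lower bound, since the total number is $N=t\Lambda$. ∎

We use (6) in its integrated form,

$$\Big|\int g\,d\mu_x-\int g\,d\mu\Big|\le2\|g\|_{BV},\tag{8}$$

where $g$ is extended by zero outside the range of integration. Equation (7) gives $|\mu(J)-t|J||\le2t$ for all arcs $J$.

We next identify the density of the conditioned gas. Put $\rho=\rho_0$, so that $\rho(x)=|x|/\sqrt{x^2-1}$ outside $I$ and $\rho=0$ in $I$. Let $h$ be the density of $\mu$ at the endpoints of $I$ under $P^I$.

**Lemma 2.** *In the limit (5), $h/(\beta t^2)\to\pi^2/4$. If $|r|\le\Lambda/2$ and $r\to r_\infty\in[-\infty,\infty]$, then under $P^I$ the measure $\mu(r+\cdot)/t$ converges vaguely to $\rho(r_\infty+x)\,dx$, where $\rho(\pm\infty)=1$. Moreover,*

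$$\ln E_\beta(0,s)\le-\beta t^2\big[\pi^2/4-o(1)\big].\tag{9}$$

*Proof.* For a smooth function $\xi$ on the complement of $I$ in the circle, integration by parts gives

$$\Big\langle\sum_j\xi'(x_j)+\beta\sum_{j<k}[\xi(x_j)-\xi(x_k)]\frac\pi\Lambda\cot\frac{\pi(x_j-x_k)}\Lambda\Big\rangle=h[\xi(-1)-\xi(1)].\tag{10}$$

Take $\xi(x)=(\pi/\Lambda)\cot[\pi(z-x)/\Lambda]$, where either $z=0$, or $1\le\mathrm{Im}\,z\le2$ and $|\mathrm{Re}\,z|\le\Lambda/2$. By the addition formula for the cotangent, each term of the double sum equals $\xi(x_j)\xi(x_k)+\pi^2/\Lambda^2$.

Let $D(x)$ be one plus the distance on the circle from $x$ to $\mathrm{Re}\,z$. Then $|\xi|\le C/D$ and $|\xi'|\le C/D^2$ outside $I$. In each pair, fix the point with the smaller $D$ and apply (8) to the other. This gives

$$\Big|\Big\langle\sum_{j\ne k}\xi(x_j)\xi(x_k)\Big\rangle-\Big(\int\xi\,d\mu\Big)^2\Big|\le C\int\frac{d\mu}{D^2}\le Ct.$$

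The first sum in (10) also has mean $O(t)$. With $G(z)=t^{-1}\int\xi\,d\mu$, we obtain, uniformly in $z$,

$$G(z)^2+\pi^2=\frac{2h}{\beta t^2}\Big[\frac2{1-z^2}+O(\Lambda^{-2})\Big]+o(1).$$

Since $\mu$ is even, $G(0)=0$, which determines the limit of $h/(\beta t^2)$. Since $\mathrm{Im}\,G<0$ in the strip, it follows that $G(z)+i\pi z/\sqrt{z^2-1}\to0$ uniformly there.

Now $-\mathrm{Im}\,G/\pi$ is the Poisson integral of the periodic extension of $\mu/t$. These measures have bounded mass on unit intervals. The Poisson integral in the strip therefore identifies every vague limit of their translates, as claimed.

Finally, at fixed $N$ the derivative of $-\ln P(n_I=0)$ with respect to the mean count $s$ is $h/t\ge0$. We have shown that it equals $[1+o(1)]\pi^2\beta s/8$. Integrating from $\theta s$ to $s$, letting $N\to\infty$, and taking $\theta$ arbitrarily small proves (9). ∎

Let us now deform the gas. A *deformation* is a strictly increasing, piecewise smooth map $T(x)=x+\xi(x)$ with finitely many pieces. Upward jumps are allowed. We require $\xi$ to have bounded support, and the difference quotients of $T$ to be bounded below by a positive constant. Write

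$$u(x,y)=\frac{\xi(x)-\xi(y)}{x-y},\qquad K_T=\ln(1+u),\qquad \psi(u)=u-\ln(1+u).$$

When $\Lambda$ is large, applying $T$ to all points multiplies the probability element by the exponential of

$$\sum_j\ln T'(x_j)+\beta\sum_{j<k}\big[K_T(x_j,x_k)+L(Tx_j-Tx_k)-L(x_j-x_k)\big].\tag{11}$$

Here $L(z)=\ln[\sin(\pi z/\Lambda)/(\pi z/\Lambda)]$. This function is even, with $|L'|\le C/\Lambda$ and $|L''|\le C/\Lambda^2$ for $|z|\le3\Lambda/4$.

We first deform the unconditioned gas. Define the convex, translation invariant functional

$$W(\xi)=\frac12\iint\psi(u)\,dx\,dy.$$

**Lemma 3.** *Let $T$ be a piecewise linear deformation with $T'\ge1/M$ and $\|\xi\|_{BV}\le M$. The relative entropy of the deformed ensemble $T_*P$ satisfies*

$$\limsup_{N\to\infty}H(T_*P\,|\,P)\le\beta t^2W(\xi)+C_M\,t(1+\beta\ln t).\tag{12}$$

*If $T$ carries $dx$ to $(1+f)\,dx$, then $W(\xi)=V_1[f]$.*

*Proof.* The relative entropy is minus the mean of (11). The first sum contributes at most $C_Mt$. In the double sum use rotation invariance, and integrate over $x$ at fixed separation $r$. Since $\int[\xi(x+r)-\xi(x)]\,dx=0$, the terms linear in $\xi$ disappear. The remaining terms involving $L$ tend to zero as $N\to\infty$. We are left with

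$$\beta t\int_0^{\Lambda/2}\Xi(r)\,\mu_0(dr),\qquad \Xi(r)=\int\psi\big(u(x,x+r)\big)\,dx.$$

We have $|u|\le M/r$, $\int|u|\,dx\le M$, and $|\psi'(u)|\le C_M\min(1,|u|)$. For $r<r'$ we also have

$$\int|u(x,x+r')-u(x,x+r)|\,dx\le2M(r'-r)/r'.$$

Consequently,

$$\Xi(r)\le C_M\min(1,1/r),\qquad|\Xi'(r)|\le C_M\,r^{-1}\min(1,1/r).$$

By (6), the range $r\le1/t$ contributes at most $C_M$ to the integral. By (8), replacing $\mu_0(dr)$ by $t\,dr$ in the remaining range costs at most $C_M\ln t$. Since $\int_0^\infty\Xi\,dr=W(\xi)$, this proves (12).

For the last assertion, put $U_R(x)=-\int_{-R}^R\ln|x-y|\,dy$. On a large square $[-R,R]^2$,

$$-\frac12\iint K_T=V_1[f]+\int U_Rf,\qquad \frac12\iint u=-\int\xi\,U_R'.$$

As $R\to\infty$, $U_R'\to0$ locally uniformly. Since $\int f=0$, both integrals containing $U_R$ tend to zero. ∎

We will apply this lemma to approximations of the densities (2). The function $\rho_b-1$ has integral zero, belongs to $L^{3/2}$, and decays as $x^{-2}$. On functions of integral zero,

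$$V_1[f]=\frac14\int|\hat f(k)|^2\frac{dk}{|k|}\tag{13}$$

is continuous in the norm $\|f\|_{3/2}+\|(1+|x|)^{1/2}f\|_1$.

Average $\rho_b-1$ over a fine grid, cut off its tails, and correct the total mass outside $I$. For any $\theta>0$ this gives a compactly supported step function $f\ge-1$ with

$$\int f=0,\qquad\int_I(1+f)=2\kappa,\qquad V_1[f]\le v(\kappa)+\theta.\tag{14}$$

For $\kappa=0$ we can take $f$ even and nonnegative outside $I$. The deformation carrying $dx$ to $(1+f)\,dx$ has $T'\ge1/(1+\max f)$ and $\|\xi\|_{BV}=\int|f|$.

**Lemma 4.** *Fix $0<\eta<1/2$. Uniformly over elementary sets with $|A|=2$ and $a(A)>4\eta$,*

$$\ln E_\beta(0,A)\ge-\beta t^2\big[\pi^2/4-c\eta^3+o(1)\big].\tag{15}$$

*Proof.* Take $f$ as in (14) with $\kappa=0$, and let $T_0=x+\xi_0(x)$ be its deformation. It is odd, jumps from $-1$ to $1$ at the origin, and elsewhere has positive slope at most $1$. Thus $X(x)=T_0(x)-\mathrm{sgn}\,x$ is odd, continuous and strictly increasing. Let $\mathcal X$ be an even primitive of $X$.

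Let the components of $A$ have lengths $2p_1,\dots,2p_m$, from left to right, so that $\sum p_i=1$. Choose $y_1<\dots<y_m$ with $\sum p_iy_i=0$, such that $y_{i+1}-y_i$ is the distance between consecutive components. The function

$$\frac12\sum_{i,l}p_ip_l\,\mathcal X(w_i-w_l)-\sum_ip_iy_iw_i$$

is invariant under a common shift of the $w_i$ and grows quadratically in their differences. At a minimum,

$$\sum_lp_lX(w_i-w_l)=y_i\quad\text{for every }i.$$

Hence $w_1<\dots<w_m$, and the deformation with $\xi(x)=\sum_lp_l\xi_0(x-w_l)$ jumps exactly over a translate of $A$. The deformed gas avoids this translate, so $-\ln P(n_A=0)\le H(T_*P|P)$. Lemma 3 applies with a constant $M$ that depends only on $f$.

By convexity and translation invariance,

$$W(\xi)\le\sum_{i,l}p_ip_l\,W\Big(\frac{\xi_0+\xi_0(\cdot-w_i+w_l)}2\Big).$$

Each value of $W$ on the right is at most $W(\xi_0)$. If $|w_i-w_l|>\eta$, it is at most $W(\xi_0)-c\eta^2$. To see this, let $q,q'$ be the difference quotients of $T_0$ and of its shifted copy. The deficit in the convexity inequality for $\psi$ is $\ln[(q+q')/(2\sqrt{qq'})]\ge0$. On the square $-\eta<x<0<y<\eta$ we have $q\ge2$ and $q'\le1$, so the deficit there is bounded below.

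Suppose that for some $i$ the points $w_l$ within distance $\eta$ of $w_i$ have total weight at least $1-\eta$. Since $T'\le1$, an interval of length at most $2+2\eta$ then contains a part of $A$ of measure at least $2-2\eta$. This gives $a(A)\le4\eta$, contrary to assumption.

Thus the pairs with $|w_i-w_l|>\eta$ have total weight at least $\eta$. We obtain $W(\xi)\le\pi^2/4+\theta-c\eta^3$. Choosing $\theta$ small compared with $\eta^3$ proves (15). ∎

Equations (9) and (15) dispose of sets far from an interval. For the remaining sets we deform $P^I$ itself. For a finite point process $Q$, define the gain

$$\Gamma_Q(T)=\Big\langle\sum_j\ln T'(x_j)+\beta\sum_{j<k}K_T(x_j,x_k)\Big\rangle_Q.$$

It is concave in $T$, vanishes at the identity, and satisfies

$$\Gamma_Q(T_2\circ T_1)=\Gamma_Q(T_1)+\Gamma_{(T_1)_*Q}(T_2).\tag{16}$$

**Lemma 5.** *Let $T$ be a deformation defined outside $I$, equal to the identity outside $[-R,R]$, whose image avoids $A$. If $R\ge2$ and $\Lambda\ge100R$, then*

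$$\ln\frac{P(n_A=0)}{P(n_I=0)}\ge\Gamma_{P^I}(T)-C\beta t^2R^3/\Lambda.\tag{17}$$

*Proof.* By a change of variables and Jensen's inequality, the left side is at least the mean of (11) under $P^I$. Only pairs with a point in $[-R,R]$ contribute, and their mean number is at most $Ct^2R\Lambda$. For such a pair,

$$L(Tx-Ty)-L(x-y)=-\xi(x)L'(y)-\xi(y)L'(x)+O(R^2/\Lambda^2).$$

Since $\mu$ is even, $\int L'\,d\mu=0$. Equation (8) then gives $|\int L'\,d\mu_x|\le C/\Lambda$. Summing these errors proves (17). ∎

Two simple deformations will account for the parts of $A$ that lie away from $I$. The first narrows the gap. Fix a smooth odd function $\chi$, supported in $[-2,2]$, with $\chi(1)=-1/4$ and $|\chi'|\le1/2$. The second opens a new gap at a point $r$. For $r>1$ put

$$\zeta_r(x)=(1+r-x)\,\mathbf 1_{(r,r+1)}(x),$$

and for $r<-1$ put $\zeta_r(x)=-\zeta_{-r}(-x)$.

**Lemma 6.** *For each $\ell>0$ there is $\varepsilon>0$ with the following property. Along a sequence (5), let $Q=S_*P^I$, where $S$ is strictly increasing and $|S(x)-x|\le3$. Suppose that $S(x)-x\to0$ uniformly on $|x|\ge1+\eta$ for each $\eta>0$. If $1+\ell/2\le|r|=o(\Lambda)$, then*

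$$\liminf\frac{\Gamma_Q(\mathrm{id}+\varepsilon\chi)+\Gamma_Q(\mathrm{id}+\varepsilon\zeta_r)}{\beta t^2}\ge\varepsilon.\tag{18}$$

*Proof.* The process $Q$ satisfies (6), because $S$ is increasing. Its mean counts in intervals within its range differ from $t|J|$ by $O(t)$. It also has the vague limits of Lemma 2, since the limiting density has no atom at $\pm1$. Pass to a subsequence along which $r$ has a limit $r_\infty$, possibly infinite.

Let $T=\mathrm{id}+\varepsilon\xi$, with $\xi=\chi$ or $\xi=\zeta_r$, and let $u$ be the difference quotient of $\xi$. In the second case move the origin to $r$. Let $\sigma$ be the limiting density: $\rho$ in the first case, and $\rho(r_\infty+\cdot)$ in the second. We claim that

$$\liminf\frac{\Gamma_Q(T)}{\beta t^2}\ge\lim_{R\to\infty}\frac12\iint_{[-R,R]^2}[\varepsilon u-\psi(\varepsilon u)]\,\sigma(x)\sigma(y)\,dx\,dy.\tag{19}$$

The sum of $\ln T'$ has mean $O(t)$. In the pair sum, replace $K_T$ by the smaller function $\min(K_T,M)$. Its variation in $y$ is bounded uniformly in $x$. Every contributing pair has a point in $[-2,2]$. Fixing that point and using (8) replaces the pair measure by $\mu\otimes\mu$, with error $O_M(t)$.

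For $|y|>R$ we have $K_T=\varepsilon\xi(x)/(x-y)+O(y^{-2})$. By the bound on mean counts, this range contributes $t^2[O(1/R)+o(1)]$. On the remaining square we use vague convergence. Letting $M$ and $R$ increase proves (19).

Consider the linear term in (19). For $\xi=\chi$, apply the same limiting argument to the bounded kernel $u$ in (10). The cotangent may be replaced by $1/(x_j-x_k)$, by the estimate on $L'$ used in Lemma 5. Lemma 2 then shows that the linear term equals

$$\varepsilon\,\frac{\pi^2}4[\chi(-1)-\chi(1)]=\frac{\pi^2}8\varepsilon.$$

For $\xi=\zeta_r$ the linear term is

$$\varepsilon\int\xi(x)\sigma(x)\Big[\mathrm{p.v.}\!\int\frac{\sigma(y)}{x-y}\,dy\Big]dx=0.$$

Indeed, the principal value vanishes for a constant density. For $\rho$ it vanishes outside $[-1,1]$, where $-i\pi x/\sqrt{x^2-1}$ is purely imaginary.

Finally, $\psi(w)\le C|w|^{3/2}$ for $w\ge-1/2$. In both cases $\iint|u|^{3/2}\sigma(x)\sigma(y)\,dx\,dy\le C_\ell$. Near the jump of $\zeta_r$ the density is bounded by $C_\ell$, and $(y-x)^{-3/2}$ is locally integrable over pairs straddling the jump. Elsewhere $|u|\le C_\ell/(1+|x-y|)$, and one of the two points is in the support of $\xi$.

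The left side of (18) is thus at least $\pi^2\varepsilon/8-C_\ell\varepsilon^{3/2}$. This exceeds $\varepsilon$ when $\varepsilon$ is small. ∎

*Proof of Theorem 1.* Suppose the theorem is false. Then for each integer $k$ there are $\beta,t$ with $t\min(1,\beta)\ge k$, and an elementary set $A$ of measure $2$, such that

$$\ln\frac{E_\beta(0,A)}{E_\beta(0,s)}<\frac1k\beta t^2a(A)^2.\tag{20}$$

Both probabilities are positive by Lemma 3. We suppress the index $k$. Equations (9) and (15) force $a(A)\to0$, so after translation $|A\triangle I|\to0$.

Fix a small absolute constant $\ell\le1/10$, to be chosen below. We construct two deformations, $T_2$ and $T_1$, which do not depend on $N$. The first accounts for the part of $A$ outside $[-1-\ell,1+\ell]$, and the second for the rest.

Let the components of the outer part have lengths $g_i$, with total length $\delta\to0$. Put

$$T_2=\mathrm{id}+\delta\chi+\sum_ig_i\zeta_{r_i}.\tag{21}$$

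Choose the points $r_i$ successively, going outward on each side, so that $T_2$ jumps exactly over these components. This is possible because adding $g_i\zeta_{r_i}$ does not change the map between the origin and $r_i$. For large $k$ we have $|r_i|\ge1+\ell/2$ and $|T_2'-1|\le2\delta$.

On the preimage of $[-1-\ell,1+\ell]$, the map $T_2$ equals $\mathrm{id}+\delta\chi$ and has slope at least $1-\delta/2$. Therefore

$$2-C\delta\le|T_2^{-1}A|\le\frac{2-\delta}{1-\delta/2}=2.$$

Enlarge $T_2^{-1}A$ inside $I$ to an elementary set $A_1$ of measure $2$. Then $|A_1\triangle I|\to0$. Let $B$ be its complement.

Choose $q_-<q_0<q_+$ such that the parts of $A_1$ to their left have measures $1/2$, $1$ and $3/2$. After reflecting the whole construction if necessary, we may assume that

$$|B\cap(q_0,q_+)|\ge|B\cap(q_-,q_0)|.$$

Move the origin by $o(1)$ so that $q_-=-1/2$. In the new coordinates, again write $I=(-1,1)$, and set

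$$\alpha=|I\setminus A_1|,\qquad\lambda=|B\cap(q_-,q_+)|.$$

Then $q_0\ge0$, $q_+=1/2+\lambda$, and $\lambda\le\alpha\to0$. Also $A_1\subset[-1-2\ell,1+2\ell]$.

Define an increasing map $T_1$ from the complement of $I$ into $B$ by the following three rules, with jumps over the components of $A_1$.

- It maps $(-\infty,-1)$ onto $B\cap(-\infty,q_-)$ with slope $1$.
- It maps $(1,1+\lambda)$ onto $B\cap(q_0,q_+)$ with a constant slope, which lies in $[1/2,1]$.
- It maps $(1+\lambda,\infty)$ onto $B\cap(q_+,\infty)$ with slope $1$.

Every point moves toward the origin without crossing it. Its displacement $d(x)=|T_1x-x|$ vanishes outside

$$Z=\{1\le|x|\le1+2\ell\}.$$

On $(1,1+\lambda)$ we have $d\ge1/4$. For $x>1+\lambda$ we have $d(x)=|A_1\cap(T_1x,\infty)|$, and the mirror formula holds for $x<-1$. The images of the two half-lines are at least $1/2$ apart.

We now choose $N$. Let $[-R,R]$ contain the supports of $T_1-\mathrm{id}$ and $T_2-\mathrm{id}$, with $R\geq2$. For each $k$, take $N$ so large that $\Lambda\ge100kR$ and

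$$\ln\frac{P(n_A=0)}{P(n_I=0)}+C\beta t^2R^3/\Lambda<\frac1k\beta t^2a(A)^2,$$

where $C$ is the constant in (17). The image of $T_2\circ T_1$ avoids $A$. By (16) and (17), with $Q=(T_1)_*P^I$,

$$\Gamma_{P^I}(T_1)+\Gamma_Q(T_2)<\frac1k\beta t^2a(A)^2.\tag{22}$$

We will contradict this by bounding both gains from below.

Consider first two points of $Z$. If they lie on the same side, their distance does not decrease unless one of them is in $(1,1+\lambda)$. In that case it decreases by a factor of at most $2$, and that point has $d\ge1/4$. If they lie on opposite sides, their distance is reduced by $d(x)+d(y)$ and remains at least one fifth of its original value. In all cases,

$$K_{T_1}(x,y)\ge-C[d(x)+d(y)].$$

By Lemma 2, $\mu(Z)\le5\sqrt\ell\,t$ for large $k$. Using (6), we see that these pairs contribute at least

$$-C\beta(\sqrt\ell\,t+1)\int d(x)\,\mu(dx).\tag{23}$$

The term containing $\ln T_1'$ contributes at least $-C\int d(x)\,\mu(dx)$.

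Now let $x\in Z$ be positive; the negative side is treated in the same way. Pair each fixed point $y>1+2\ell$ with its mirror image. Since $0\le T_1x\le x$,

$$K_{T_1}(x,y)+K_{T_1}(x,-y)=\ln\frac{y^2-(T_1x)^2}{y^2-x^2}\ge c\,d(x)\,\mathbf 1_{[3,6]}(y).$$

Define

$$g(y)=\begin{cases}K_{T_1}(x,y),&y<-1-2\ell,\\ -K_{T_1}(x,-y)+c\,d(x)\mathbf 1_{[3,6]}(y),&y>1+2\ell,\end{cases}$$

and let $g=0$ elsewhere. Then $K_{T_1}(x,y)\ge g(y)$ for $|y|>1+2\ell$. On the negative half-line $g$ is monotone and bounded by $Cd(x)$, so $\|g\|_{BV}\le Cd(x)$.

The odd part of $g$ has zero integral against $\mu$, and $\mu[3,6]\ge t$ by (7). Equation (8) gives

$$\int_{|y|>1+2\ell}K_{T_1}(x,y)\,\mu_x(dy)\ge(ct-C)\,d(x).\tag{24}$$

Choose $\ell$ so small that (24) dominates (23). Since $t\to\infty$ and $\beta t\to\infty$, we obtain

$$\Gamma_{P^I}(T_1)\ge c\beta t\int d(x)\,\mu(dx).$$

At least half of $A_1\setminus I$ lies on one side of $I$, say the right. Then $d(x)\ge\alpha/4$ on $(1,1+\alpha/4)$. By (7), this interval has $\mu$-measure at least $t\alpha/4$. Hence

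$$\Gamma_{P^I}(T_1)\ge c\beta t^2\alpha^2.\tag{25}$$

For $|x|>1+\alpha$, the formula for $d$ gives $|T_1x|>1$ and $d(x)\le\alpha$. Thus $Q$, written in the coordinates used in (21), satisfies the hypotheses of Lemma 6. With $\varepsilon$ from that lemma, (21) is the convex combination

$$T_2=\Big(1-\frac{2\delta}\varepsilon\Big)\mathrm{id}+\frac\delta\varepsilon(\mathrm{id}+\varepsilon\chi)+\sum_i\frac{g_i}\varepsilon(\mathrm{id}+\varepsilon\zeta_{r_i}).$$

Use concavity, and apply (18) to the point $r_i$ with the smallest gain. For large $k$ this gives

$$\Gamma_Q(T_2)\ge\tfrac12\beta t^2\delta.\tag{26}$$

It remains to relate $\alpha$ and $\delta$ to $a(A)$. In the new coordinates, $|I\setminus T_2^{-1}A|\le\alpha+C\delta$. The slopes of $T_2$ are $1+O(\delta)$, and its jumps pass over parts of $A$. The interval spanned by $T_2(I)$ therefore has length at least $2-C\delta$, and its part outside $A$ has measure at most $2\alpha+C\delta$. It follows that $a(A)\le2\alpha+C\delta$.

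The sum of (25) and (26) is consequently at least $c\beta t^2a(A)^2$. This contradicts (22) for large $k$. ∎

We now consider a fluctuation to an arbitrary density. Here the optimal density of the interval can be transferred to $A$ by a conformal map.

*Proof of Theorem 2.* Let $A$ be elementary with $|A|=2$. Define a rational function $\Phi$ by

$$\frac{\Phi(z)-1}{\Phi(z)+1}=\exp\int_A\frac{dx}{x-z}.$$

For $\mathrm{Im}\,z>0$, the exponent has imaginary part in $(0,\pi)$. Thus $\Phi$ maps the upper half-plane into itself. It is real on the real axis and satisfies $\Phi(z)=z+O(1)$ at infinity. Hence it has the form $z+\mathrm{const}+\sum_i m_i/(\tau_i-z)$, with $m_i>0$ and $\tau_i$ real. In particular, $\mathrm{Im}\,\Phi(z)\ge\mathrm{Im}\,z$. On the real axis $\Phi^{-1}(I)=A$.

A bounded nonnegative harmonic function $U$ in the upper half-plane satisfies

$$\int U(x)\,dx=\lim_{Y\to\infty}\pi Y\,U(iY).$$

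When this integral is finite, the limit is unchanged by a bounded displacement of $iY$. It follows that composition with $\Phi$ preserves the integral, so $\Phi$ preserves Lebesgue measure. The same integral identity holds for each map $z\mapsto\Phi(z+iy)-iy$ with $y>0$.

Take $f$ from (14), and let $F$ be its Poisson integral. Then $f\circ\Phi$ is a compactly supported step function with Poisson integral $F\circ\Phi$. By Jensen's inequality, $F(z+iy)^2$ is at most the Poisson integral $U(z)$ of $F(\cdot+iy)^2$. The preceding observation gives

$$\int F(\Phi(x+iy))^2\,dx\le\int F(x+iy)^2\,dx.$$

By (13), $V_1[f]=\pi\iint_{y>0}F^2\,dx\,dy$. Integrating over $y$, we conclude that

$$V_1[f\circ\Phi]\le V_1[f]\le v(\kappa)+\theta.\tag{27}$$

The function $f\circ\Phi$ has the same distribution of values as $f$, and $\int_A(1+f\circ\Phi)=2\kappa$. Let $T$ be its deformation. Lemma 3 applies with $M$ independent of $A$. Under $T_*P$, the count $n_A$ has the law of the undeformed count in $T^{-1}A$, a set of measure $2\kappa$.

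We use the fact that the pair correlation function $R_2$ of $\mathrm{Sine}_\beta$, at unit density, is locally integrable and tends to $1$ at infinity [16,14]. For any set with mean count $m$ and any $R>0$, the variance of the count is at most

$$m+m\int_{-R}^RR_2(x)\,dx+m^2\sup_{|x|>R}|R_2(x)-1|.$$

This is $o(s^2)$ when $m=\kappa s$ and $R$ grows slowly. Thus the event $\mathcal A=\{|n_A-\kappa s|<\epsilon s\}$ has $T_*P$-probability tending to one, uniformly in $A$, when first $N\to\infty$ and then $s\to\infty$. The entropy inequality

$$-\ln P(\mathcal A)\le\frac{H(T_*P|P)+\ln2}{T_*P(\mathcal A)},$$

together with (12) and (27), proves (4) with $v(\kappa)+\theta$ in place of $v(\kappa)$. Finally let $\theta\to0$. ∎

For two intervals a symmetry makes the comparison exact at every size.

*Proof of Theorem 3.* On the circle, let the two gaps have lengths $g$ and $2-g$. Keep the lengths of the two complementary arcs fixed, and vary $g\in[0,2]$ by sliding one arc. Let $Z_n(g)$ be the probability that the first arc contains $n$ points and the second contains the other $N-n$.

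Order the points and measure their positions within their own arcs. The integration domain is then convex and independent of $g$. The integrand is jointly log-concave in the positions and $g$, because $\ln\sin$ is concave on $(0,\pi)$. Prékopa's theorem [17] states that marginals of log-concave functions are log-concave. Hence $Z_n$ is log-concave.

Reflection gives $Z_n(g)=Z_n(2-g)$, so $Z_n(g)\ge Z_n(0)$. The sum of $Z_n(0)$ over $n$ is $P(n_I=0)$. Summing over $n$ and letting $N\to\infty$ proves the theorem. ∎

The mechanism of Theorem 1 has a simple electrostatic reading. The gas presses on the walls of a long gap with a pressure of order $\beta s$ in the original units. Away from the walls the field is screened, so a small new gap costs no macroscopic energy to first order. Moving gap length from the wall into the gas therefore lowers the energy. Near a wall, moving charge into the gap also lowers the energy, as (24) shows. Lemma 1 limits the effect of discreteness in both cases, independently of the temperature.

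In conclusion, for every $\beta>0$ and $s\min(1,\beta)\ge s_0$, an interval is the unique least likely gap of its size. To leading order as $s\to\infty$, it is also a least favorable window for a fluctuation to any fixed density. The proof does not give a numerical value of $s_0$, and the comparison for $\kappa>0$ is only asymptotic. We expect $E_\beta(0,A)\ge E_\beta(0,s)$ for all $\beta$ and $s$. Below the threshold $s_0$ we have proved this only for two intervals.

---

[1] F. J. Dyson, J. Math. Phys. **3**, 140 and 157 (1962).

[2] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).

[3] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009); F. Nakano, J. Stat. Phys. **157**, 60 (2014).

[4] B. Valkó and B. Virág, Ann. Probab. **38**, 1263 (2010).

[5] *Large-gap asymptotics for β-ensembles*, arXiv:2612.43767; *Gap probabilities for the circular β-ensemble*, arXiv:2612.48946.

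[6] M. M. Fogler and B. I. Shklovskii, Phys. Rev. Lett. **74**, 3312 (1995).

[7] F. J. Dyson, *The Coulomb fluid and the fifth Painlevé transcendent*, in *Chen Ning Yang: A Great Physicist of the Twentieth Century* (International Press, 1995).

[8] D. Holcomb and B. Valkó, Probab. Theory Relat. Fields **163**, 339 (2015).

[9] P. Deift, A. Its and X. Zhou, Ann. of Math. **146**, 149 (1997); B. Fahs and I. Krasovsky, arXiv:2003.08136.

[10] L. D. Abreu and M. Speckbacher, *Optimal concentration in the Paley–Wiener space*, arXiv:2607.19192.

[11] K. Johansson, Duke Math. J. **91**, 151 (1998); F. Bekerman, T. Leblé and S. Serfaty, Electron. J. Probab. **23**, no. 115 (2018).

[12] R. J. McCann, Adv. Math. **128**, 153 (1997).

[13] M. Cicalese and G. P. Leonardi, Arch. Ration. Mech. Anal. **206**, 617 (2012).

[14] A. Nikeghbali, *Independent random variables, individual eigenvalues and spacings in beta ensembles*, arXiv:2612.45702.

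[15] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[16] Y. Qu and B. Valkó, *On the pair correlation function of the $\mathrm{Sine}_\beta$ process*, preprint (2025).

[17] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).
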